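\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\left\|#1\right\|_\infty}

\title{Soft NPG and Soft SPMA with Decoupled Entropy:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{asad25} proved that two tabular actor-critic methods, soft NPG and soft SPMA, approach the optimal entropy-regularized value at rate $\tilde O(1/K)$, up to a bias caused by unequal actor and critic entropy coefficients. We give a short, self-contained proof of their theorem in its full generality. It rests on one stability estimate, obtained by differentiating along a segment between two logit vectors. This estimate bounds both the regret of the actor and the Bellman residual of the critic, for both methods at once. The proof needs no continuity inequality for entropy, no total variation bound, and no comparison between the values of successive policies. It also improves the term due to inexact evaluation by a factor of $1-\gamma$.
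\end{abstract}

\section{Introduction}

Soft Actor-Critic \citep{haarnoja} and its discrete-action version \citep{christodoulou} put an entropy bonus in both the actor's objective and the critic's target. \citet{asad25} found that the discrete version benefits from separate coefficients, $\tau$ for the actor and $\zeta$ for the critic. Their main theoretical result (their Theorem~2) is a tabular guarantee for this design. It covers two actors, built on natural policy gradient \citep[NPG;][]{kakade} and softmax policy mirror ascent \citep[SPMA;][]{asad24}, and a critic that performs only $m$ Bellman backups per iteration.

The hardest part of their proof is to show that the critic tracks the true $q$-function of a moving policy. This requires a bound on the change in entropy between iterations. Since entropy is not Lipschitz on the simplex, they join two continuity inequalities at a tuned threshold, prove a total variation bound on the policy change, bootstrap it to a sharper one, and estimate a convolution sum. A separate mirror descent argument bounds the regret, and both parts are then worked out for each actor. The other analyses of partial evaluation that we know, such as those of \citet{vieillard}, \citet{liu} and \citet{chen}, cover neither $\zeta\ne\tau$ nor SPMA. This leads to the question:
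\begin{center}
\emph{Can one elementary estimate control the actor and the critic, for both methods?}
\end{center}

\noindent\textbf{Contribution 1}: We measure policy changes in the logits. For both actors, $\tau$ times the logit vector is an average of bounded vectors, so the singularity of the entropy at the boundary of the simplex plays no role. A single derivative then shows that one update changes the actor's objective by at most a constant times the step size (Lemma~\ref{lem:stable}).

\medskip
\noindent\textbf{Contribution 2}: We measure the critic by its Bellman residual, in place of its distance to the true $q$-function. The change in the actor's objective is exactly what drives this residual, and it also drives the regret. Both bounds follow from Lemma~\ref{lem:stable} in a few lines (Corollaries~\ref{cor:critic} and~\ref{cor:regret}). The resulting Theorem~\ref{thm:main} implies the theorem of \citet{asad25}, with $\gamma^m/(1-\gamma)^4$ in place of $\gamma^m/(1-\gamma)^5$.

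\section{Preliminaries}

Consider an MDP with finitely many states, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$, transition kernel $P$ and discount factor $\gamma\in[0,1)$. For a policy $\pi$, a state function $v$ and a state-action function $q$, write
\begin{align*}
(Pv)(s,a)&=\textstyle\sum_{s'}P(s'|s,a)\,v(s'), &
\ip{\pi}{q}(s)&=\textstyle\sum_a\pi(a|s)\,q(s,a),\\
P_\pi v&=\ip{\pi}{Pv}, &
\cH(\pi)(s)&=-\textstyle\sum_a\pi(a|s)\ln\pi(a|s)\in[0,\ln A].
\end{align*}
Inequalities between functions hold entrywise. The matrix $(I-\gamma P_\pi)^{-1}=\sum_{j\ge0}\gamma^jP_\pi^j$ is nonnegative, and its rows sum to $1/(1-\gamma)$.

For an entropy coefficient $\lambda\ge0$, the soft value functions and the soft Bellman operator are\footnote{The formula for this operator in Section~2 of \citet{asad25} omits the factor $\gamma$ on the entropy. Their critic target includes it, and their proofs use that $q_\lambda^\pi$ is the fixed point, which requires it.}
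\[
v_\lambda^\pi=(I-\gamma P_\pi)^{-1}\big[\ip{\pi}{r}+\lambda\cH(\pi)\big],\qquad
q_\lambda^\pi=r+\gamma Pv_\lambda^\pi,\qquad
T_\lambda^\pi q=r+\gamma P\big[\ip{\pi}{q}+\lambda\cH(\pi)\big].
\]
The operator $T_\lambda^\pi$ is a $\gamma$-contraction in $\nm{\cdot}$ with fixed point $q_\lambda^\pi$. Also $0\le v_\lambda^\pi\le H_\lambda:=\frac{1+\lambda\ln A}{1-\gamma}$. Given the actor and critic coefficients $\tau,\zeta\ge0$, we set
\[
H:=H_\tau,\qquad \delta:=\frac{|\tau-\zeta|\ln A}{1-\gamma}=|H_\zeta-H|.
\]
Let $\pi^*$ be an optimal policy for coefficient $\tau$, so that $v_\tau^*:=v_\tau^{\pi^*}\ge v_\tau^\pi$ for all $\pi$ \citep{geist}. We will use the Gibbs variational principle: for $G\in\mathbb R^A$ and $\eta>0$, the distribution $p\propto\exp(\eta G)$ maximizes $\ip{p}{G}+\cH(p)/\eta$ over the simplex.

\section{The Actor-Critic Framework}
\label{sec:alg}

We recall the tabular algorithm of \citet{asad25}. It starts from the uniform policy $\pi_0$. Its output $\bar\pi_K$ draws one of $\pi_0,\dots,\pi_{K-1}$ uniformly and follows it, so $v_\tau^{\bar\pi_K}=\frac1K\sum_{t<K}v_\tau^{\pi_t}$.

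\subsection{Policy Evaluation}

Fix $m\in\{1,2,\dots\}\cup\{\infty\}$, with $\gamma^\infty=0$. Let $\mathbb P_{[0,H]}$ clip each entry to $[0,H]$. The critic computes
\begin{equation}
q^0=q_\zeta^{\pi_0},\qquad
q^{t+1}=\mathbb P_{[0,H]}\big[(T_\zeta^{\pi_{t+1}})^mq^t\big],\qquad
v^t=\ip{\pi_t}{q^t}+\zeta\cH(\pi_t).
\label{eq:critic}
\end{equation}
The condition $0\le q\le 1+\gamma H_\zeta=H_\zeta-\zeta\ln A$ holds for $q^0$. It is preserved by clipping and by every $T_\zeta^\pi$. Hence, whatever the policies are,
\begin{equation}
q^t,\quad v^t\quad\text{and}\quad (T_\zeta^{\pi_{t+1}})^mq^t\quad\text{take values in }[0,H_\zeta].
\label{eq:range}
\end{equation}

\subsection{Policy Optimization}

At each state, the actor applies one of the updates
\begin{align}
\pi_{t+1}&\propto\big[\pi_t\exp(\eta_tq^t)\big]^{1/(1+\tau\eta_t)} &&\text{(soft NPG)},\label{eq:npg}\\
\pi_{t+1}&\propto\big[\pi_t\,(1+\eta_t(q^t-v^t))\big]^{1/(1+\tau\eta_t)} &&\text{(soft SPMA)}.\label{eq:spma}
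\end{align}
These are the closed forms of an NPG or SPMA step followed by an entropy-regularized reverse KL projection. The step size is
\begin{equation}
\eta_t=\frac1{c+\tau(t+1)},\qquad\text{with } c>0\text{ for soft NPG and } c\ge4H\text{ for soft SPMA}.
\label{eq:step}
\end{equation}
This includes every $c$ allowed by \citet{asad25}, who require $c\ge\max\{8H,32\tau\ln A\}$ and $c\ge\max\{4H,32\tau\ln A\}$, respectively. For very large $\zeta$ the weights in \eqref{eq:spma} can be negative, so their theorem and ours both presuppose that the update is defined. Our proof shows that it is defined whenever $\delta\le H/4$, which is the only case in which our bound is nontrivial.

\section{Theoretical Guarantees}

Define the actor's objective (a function of the state), the critic's Bellman residual, and the mean step size by
\[
f_t(\pi):=\ip{\pi}{q^t}+\tau\cH(\pi),\qquad
b_t:=\nm{T_\tau^{\pi_t}q^t-q^t},\qquad
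\bar\eta_K:=\frac1K\sum_{t<K}\eta_t .
\]
The residual is taken with the actor's coefficient $\tau$. Our first statement does not depend on the algorithm.

\begin{theorem}[Reduction to Regret and Residuals]
\label{thm:reduction}
For any policies $\pi_t$ and any functions $q^t$,
\[
(1-\gamma)\nm{v_\tau^*-v_\tau^{\bar\pi_K}}\le
\frac1K\max_s\sum_{t<K}\big[f_t(\pi^*)-f_t(\pi_t)\big](s)+\frac2K\sum_{t<K}b_t .
\]
\end{theorem}

From now on, $\pi_t$ and $q^t$ are the iterates of Section~\ref{sec:alg}, with either actor. The next lemma contains everything that we use about the actor.

\begin{lemma}[Softmax Form and Stability]
\label{lem:stable}
Suppose $\delta\le H/4$. Then the updates are defined, and:
\begin{enumerate}
\item[(a)] There are functions $g_t$ with $q^t-2H^2\eta_t\le g_t\le q^t$ and $\pi_t\propto\exp\big(\eta_t\sum_{i<t}g_i\big)$ for all $t$.
\item[(b)] $\nm{f_t(\pi_{t+1})-f_t(\pi_t)}\le4H^2\eta_t$ for all $t$.
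\end{enumerate}
\end{lemma}

By part~(b), a policy update raises the residual by at most $4H^2\eta_t$. The $m$ backups then contract it by $\gamma^m$, up to an error of order $\delta$.

\begin{corollary}[Residual Bound]
\label{cor:critic}
If $\delta\le H/4$, then
$\displaystyle\frac1K\sum_{t<K}b_t\le\frac{4\gamma^mH^2\bar\eta_K+2\delta}{1-\gamma^m}$.
\end{corollary}

By part~(a), both actors are instances of follow-the-regularized-leader. Their regret is therefore controlled by the same quantity $f_t(\pi_{t+1})-f_t(\pi_t)$.

\begin{corollary}[Regret Bound]
\label{cor:regret}
If $\delta\le H/4$, then at every state
\[
\frac1K\sum_{t<K}\big[f_t(\pi^*)-f_t(\pi_t)\big]\le\frac{(c+\tau)\ln A}{K}+6H^2\bar\eta_K .
\]
\end{corollary}

Substituting the two corollaries into the reduction gives the main result, which has no restriction on $\delta$.

\begin{theorem}[Sub-optimality of Both Methods]
\label{thm:main}
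Let $\tau,\zeta\ge0$, $1\le m\le\infty$ and $K\ge1$. With the critic \eqref{eq:critic} and the step size \eqref{eq:step}, soft NPG and soft SPMA satisfy
\begin{equation}
\nm{v_\tau^*-v_\tau^{\bar\pi_K}}\le\frac1{1-\gamma}
\left[\frac{(c+\tau)\ln A}{K}+6H^2\bar\eta_K+\frac{8\gamma^mH^2\bar\eta_K+4\delta}{1-\gamma^m}\right].
\label{eq:main}
\end{equation}
In particular, if $\tau>0$ and $L:=(1+\tau\ln A)^2(1+\ln K)/\tau$, then
\begin{equation}
\nm{v_\tau^*-v_\tau^{\bar\pi_K}}\le
\frac{(c+\tau)\ln A}{K(1-\gamma)}+\frac{6L}{K(1-\gamma)^3}+\frac{8L\,\gamma^m}{K(1-\gamma)^4}+\frac{4\delta}{(1-\gamma)^2}.
\label{eq:rate}
\end{equation}
\end{theorem}

Appendix~\ref{app:proofs} contains the complete proofs.

\medskip
\noindent\textbf{Comparison to existing results:} Theorem~2 of \citet{asad25} bounds the same quantity by
\[
\tilde O\left(\frac{\ln K}{K(1-\gamma)^3}+\frac{\gamma^m}{K(1-\gamma)^5}+\frac{\delta}{(1-\gamma)^2}\right).
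\]
This follows from \eqref{eq:rate}, because their thresholds for $c$ are $O(H)$. The hidden dependence on $\tau$, $A$ and $c$ is also no worse, as one sees from the explicit bounds in their Appendix~C.4. The first term of \eqref{eq:rate} appears there unchanged. The second and fourth agree with theirs up to numerical factors (ours are larger by at most $12$ and $2$). The third saves a factor of $1-\gamma$ and has one power of $\ln K$ where theirs has up to three.

Inequality \eqref{eq:main} also covers the case $\tau=\zeta=0$, which they treat separately. For $K\ge16\ln A$, the choice $c=H\sqrt{K/\ln A}$ gives a sub-optimality of at most $9\sqrt{\ln(A)/K}\big/\big((1-\gamma)^2(1-\gamma^m)\big)$.

The closest later work that we know is by \citet{liu} and \citet{chen}, on policy mirror descent with one backup per iteration. The former treat unregularized problems by a monotonicity argument. The latter control the one-sided residual $[q^t-T_\tau^{\pi_t}q^t]_+$ and prove linear convergence for a constant step size and a shared regularizer. That is a faster rate in a different setting. Their actors take exact proximal steps on $f_t$, so $f_t(\pi_{t+1})\ge f_t(\pi_t)$. Soft SPMA does not take such a step, and our two-sided estimate needs no improvement property.

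\medskip
\noindent\textbf{Comparison to existing techniques:} The individual tools are known. Our contribution is to combine them so that one estimate suffices. From \citet{asad25} we keep the split into a regret term and a critic term, and the use of $x-x^2\le\ln(1+x)\le x$ for SPMA. We apply this inequality to the update itself, after which the two actors are treated identically. Theorem~\ref{thm:reduction} is a discounted, regularized form of the value-difference decompositions of \citet{cai} and \citet{shani}. Recursions on the Bellman residual come from the analysis of modified policy iteration \citep{scherrer,geist}. That KL-regularized updates average past $q$-functions is the theme of \citet{vieillard}; see \citet{mcmahan} for the link between mirror descent and regularized leaders. Boundedness of the logits under entropy regularization is used by \citet{cayci} and \citet{zorba}. Corollary~\ref{cor:regret} is the be-the-leader argument of \citet{kalai}.

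\section{Conclusion and Future Work}

The convergence of soft NPG and soft SPMA with decoupled entropy follows from one bound on how much an update changes the actor's objective. The argument extends to any other actor that satisfies the two conclusions of Lemma~\ref{lem:stable}. Like the original theorem, it concerns tabular updates with a reverse KL projection. We leave open whether the forward KL variants of \citet{asad25} admit a similar proof.

\appendix
\section{Theoretical Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:reduction}}

Fix $t$. Put $u=f_t(\pi_t)$ and $e=T_\tau^{\pi_t}q^t-q^t$, so that $r+\gamma Pu=q^t+e$ and $\nm{e}=b_t$. For any policy $\pi$, the definition of $v_\tau^\pi$ gives
\[
(I-\gamma P_\pi)(v_\tau^\pi-u)=\ip{\pi}{r+\gamma Pu}+\tau\cH(\pi)-u=f_t(\pi)-f_t(\pi_t)+\ip{\pi}{e}.
\]
Solve for $v_\tau^\pi-u$ with $\pi=\pi^*$ and with $\pi=\pi_t$, and subtract:
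\[
0\le v_\tau^*-v_\tau^{\pi_t}\le(I-\gamma P_{\pi^*})^{-1}\big[f_t(\pi^*)-f_t(\pi_t)\big]+\frac{2b_t}{1-\gamma}.
\]
Now average over $t<K$, and use that $(I-\gamma P_{\pi^*})^{-1}$ is nonnegative with row sums $1/(1-\gamma)$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Fix a state, and note that $H_\zeta\le H+\delta\le5H/4$.

\medskip
\noindent\textbf{Part (a).} For soft NPG, let $g_t=q^t$. For soft SPMA, \eqref{eq:range} and $c\ge4H$ give $\eta_t|q^t-v^t|\le\eta_tH_\zeta\le1/2$. So the update is defined, and we let
\[
g_t=v^t+\eta_t^{-1}\ln\big(1+\eta_t(q^t-v^t)\big).
\]
Since $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$, this choice satisfies
\[
0\le q^t-g_t\le\eta_tH_\zeta^2\le2H^2\eta_t\le H/2 .
\]
For either actor, $g_t$ thus obeys the stated bounds, and the entries of $q^t$ and $g_t$ lie in $J:=[-H/2,\,3H/2]$.

Both updates now read $\pi_{t+1}\propto[\pi_t\exp(\eta_tg_t)]^{1/(1+\tau\eta_t)}$. Hence $\pi_t\propto\exp(\theta_t)$, where $\theta_0=0$ and $\theta_{t+1}=(\theta_t+\eta_tg_t)/(1+\tau\eta_t)$. Since $\eta_{t+1}=\eta_t/(1+\tau\eta_t)$, this recursion can be written in either of the forms
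\begin{equation}
\frac{\theta_{t+1}}{\eta_{t+1}}=\frac{\theta_t}{\eta_t}+g_t,
\qquad\qquad
\theta_{t+1}-\theta_t=\eta_{t+1}(g_t-\tau\theta_t).
\label{eq:logits}
\end{equation}
The first form gives $\theta_t=\eta_t\sum_{i<t}g_i$.

\medskip
\noindent\textbf{Part (b).} Since $t\tau\eta_t\le1$, the vector $\tau\theta_t$ is a convex combination of $0,g_0,\dots,g_{t-1}$. Its entries therefore lie in $J$, for every $t$. Put $d=\theta_{t+1}-\theta_t$ and $\theta(x)=\theta_t+xd$ for $x\in[0,1]$. Because $J$ is an interval of length $2H$, the second form in \eqref{eq:logits} and convexity give
\[
\nm{d}\le2H\eta_t,\qquad\nm{q^t-\tau\theta(x)}\le2H .
\]
The distributions $p_x\propto\exp(\theta(x))$ run from $\pi_t$ to $\pi_{t+1}$, with derivative $\dot p_x(a)=p_x(a)\,(d(a)-\ip{p_x}{d})$. The entries of $\dot p_x$ sum to zero, and $\ln p_x-\theta(x)$ is constant across actions. Therefore
\[
\frac{\mathrm d}{\mathrm dx}f_t(p_x)=\ip{\dot p_x}{q^t-\tau\ln p_x}
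=\operatorname{Cov}_{p_x}\!\big(d,\;q^t-\tau\theta(x)\big).
\]
By Cauchy--Schwarz, the covariance is at most $2H\eta_t\cdot2H$ in absolute value. Integrate over $[0,1]$. \qed

\subsection{Proof of Corollary~\ref{cor:critic}}

Write $\pi=\pi_{t+1}$ and $T=T_\tau^{\pi}$. We first check that $\nm{q^{t+1}-T^mq^t}\le\delta$. The entries of
\[
(T_\zeta^\pi)^mq^t-T^mq^t=(\zeta-\tau)\sum_{0\le j<m}\gamma^{j+1}PP_\pi^j\,\cH(\pi)
\]
lie in $[-\delta,0]$ if $\zeta\le\tau$, and in $[0,\delta]$ if $\zeta>\tau$. By \eqref{eq:range}, clipping does nothing in the first case. In the second, it lowers each entry by at most $H_\zeta-H=\delta$. This proves the claim. Consequently,
\begin{align*}
b_{t+1}&\le\nm{T(T^mq^t)-T^mq^t}+2\delta \tag{$q\mapsto Tq-q$ is $2$-Lipschitz}\\
&\le\gamma^m\nm{Tq^t-q^t}+2\delta \tag{contraction}\\
&\le\gamma^m\big(b_t+4H^2\eta_t\big)+2\delta .
\end{align*}
The last step uses $Tq^t-T_\tau^{\pi_t}q^t=\gamma P[f_t(\pi_{t+1})-f_t(\pi_t)]$ and Lemma~\ref{lem:stable}(b). Sum over $t<K-1$ and add $b_0=\nm{T_\tau^{\pi_0}q^0-T_\zeta^{\pi_0}q^0}\le\delta$ to get
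\[
\sum_{t<K}b_t\le\gamma^m\sum_{t<K}\big(b_t+4H^2\eta_t\big)+2K\delta .
\]
Rearranging proves the corollary. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}

Fix a state and let $\Phi_t(p)=\sum_{i<t}\ip{p}{g_i}+\cH(p)/\eta_t$. By Lemma~\ref{lem:stable}(a) and the Gibbs principle, $\pi_t$ maximizes $\Phi_t$. The increment $\Phi_{t+1}(p)-\Phi_t(p)=\ip{p}{g_t}+\tau\cH(p)$ lies between $f_t(p)-2H^2\eta_t$ and $f_t(p)$. With Lemma~\ref{lem:stable}(b), this gives
\[
\Phi_{t+1}(\pi_{t+1})\le\Phi_t(\pi_{t+1})+f_t(\pi_{t+1})\le\Phi_t(\pi_t)+f_t(\pi_t)+4H^2\eta_t .
\]
Telescoping, and using $0\le\Phi_0\le(c+\tau)\ln A$, we obtain
\[
\sum_{t<K}\big[f_t(\pi^*)-2H^2\eta_t\big]\le\Phi_K(\pi^*)\le\Phi_K(\pi_K)\le(c+\tau)\ln A+\sum_{t<K}\big[f_t(\pi_t)+4H^2\eta_t\big].
\]
Rearrange and divide by $K$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

If $\delta>H/4$, the right side of \eqref{eq:main} exceeds $H$, while $v_\tau^*$ and $v_\tau^{\bar\pi_K}$ take values in $[0,H]$. If $\delta\le H/4$, substitute Corollaries~\ref{cor:critic} and~\ref{cor:regret} into Theorem~\ref{thm:reduction}. This proves \eqref{eq:main}. Inequality \eqref{eq:rate} follows from $1-\gamma^m\ge1-\gamma$ and
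\[
\bar\eta_K\le\frac1{\tau K}\sum_{t=1}^K\frac1t\le\frac{1+\ln K}{\tau K}. \tag*{\qedsymbol}
\]

\end{document}
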